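# Minimax Optimal Passive-Aggressive Active Learning for Trapezoidal Data Streams

Claude

*Autonomous unpublished manuscript*

***Abstract*— Liu, Fan, Li, and Gao proved that their passive-aggressive active learner makes at most $(\delta/4+1/\delta+1)D$ expected mistakes on a separable trapezoidal data stream. Here $D$ is the squared ratio of radius to margin, and $\delta$ controls the query rate. We replace this bound by the best possible one. For every horizon $T$ and label budget $Q$, we determine the minimax number of mistakes against an adaptive adversary in closed form, up to a factor that tends to one as $D\to\infty$, uniformly in $T$ and $Q$. For $D\le Q\le T/2$, the value is $\frac T2(1-\sqrt{1-D/Q})$. It is attained by a linear-time passive-aggressive algorithm that learns its own target margin. A special case makes at most $D/2$ expected mistakes, which is optimal even with full supervision, while requesting at most $T/2+2D$ labels in expectation. We also obtain optimal leading constants for nonseparable and multiclass streams when the error rate vanishes.**

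***Index Terms*— Label budget, minimax mistake bound, multiclass classification, online active learning, passive-aggressive (PA) learning, trapezoidal data streams.**

## I. Introduction

Online learning builds a classifier one example at a time. When labels are expensive, the learner must also decide which of them to request. When new features keep arriving, as in a trapezoidal data stream [3], its guarantee should not depend on the final dimension.

The $\mathrm{PAA_{TS}}$ algorithm of Liu et al. [1] meets both requirements. Suppose that instances have norm at most $R$ and are separated with margin one by $\mathbf u$, and put $D=R^2\|\mathbf u\|^2$. By [1, Theorem 1], the number $M$ of mistakes satisfies

$$\mathbb E M\le\Big(\frac\delta4+\frac1\delta+1\Big)D. \tag{1}$$

This bound is never below $2D$. The earlier algorithms of [4], [5] reach $D$ with their best tuning. None of these results identifies the fewest mistakes achievable with a given number of labels.

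We show that, for $T$ rounds and $Q\le T$ labels, the answer is asymptotically

$$V(T,Q,D)=\begin{cases}
T/2, & Q\le D,\\[2pt]
\frac T2\big(1-\sqrt{1-D/Q}\big), & D<Q\le T/2,\\[2pt]
\frac T2-\sqrt{(T-Q)(Q-D)}, & \max(D,T/2)<Q\le \frac{T+D}2,\\[2pt]
D/2, & Q>\frac{T+D}2 .
\end{cases} \tag{2}$$

Our contributions are the following.

1) We prove that the minimax expected number of mistakes is $(1+O(D^{-1/8}))V(T,Q,D)$, uniformly in $T$ and $Q$ (Theorems 2 and 5). Our learner, calibrated PA (CPA), stores one weight vector and two scalars.
2) For every $D$ and every $p\le1/2$, we obtain $\mathbb EM\le D/(4p)$ with at most $pT+2D$ expected labels (Theorem 1). At the same worst-case label rate, this improves (1) by a factor greater than two, and by a factor of four at the best $\delta$. At $p=1/2$ it also halves the best bounds of [4], [5].
3) For nonseparable streams, we lower the leading coefficient of the hinge loss from at least $1+2/\delta$ in [1] to $1/2$ (Theorem 3). For multiclass streams, we lower the best bound in [1] from $4D$ to $D$ (Theorem 4). Both results have matching lower bounds when the error rate vanishes (Theorem 6).

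Our upper bounds hold for fixed streams, as in [1], and also for streams that react to past queries. The matching lower bounds use the latter, except in the last case of (2). For fixed streams the order $DT/Q$ is still unavoidable, but we do not determine the constant.

Section II reviews earlier work. Sections III and IV treat binary and multiclass classification. Section V proves the lower bounds, and Section VI concludes.

## II. Related Work

### A. Online Learning for Trapezoidal Data Streams

Zhang et al. [3] adapted the PA update [2] to growing feature spaces, with every label revealed. Liu et al. [1] added randomized queries: an instance with score $f_t$ is queried with probability $\delta/(\delta+1+|f_t|)$. As in these papers, we give each new feature an initial weight of zero.

### B. Online Active Learning

Label-efficient prediction was introduced by Helmbold and Panizza [6] and developed for expert advice in [7], [8]. For linear classifiers, the closest results are the selective sampling Perceptron [5] and the PAA algorithm [4]. Running the Perceptron on a uniformly sampled fraction $p$ of the rounds gives the standard bound $D/p$.

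Van der Hoeven et al. [9] obtain mistakes and label requests of order $\sqrt{DT}$ on separable multiclass streams. Related tradeoffs are known for apple tasting [10], [11] and for abstention in finite dimension [12]. Optimal query schedules have recently been studied under Gaussian design [13]. We know of no earlier determination of the leading constant, or of the function (2), for arbitrary streams with a margin. We do not claim the fully supervised value $D/2$ as new.

We borrow several ideas:

- The potential inequality in Lemma 1 is an instance of Vovk's defensive forecasting [14], with features chosen so that the forecast has a closed form.
- Randomized prediction is used to sharpen surrogate-loss bounds in [9], [15], [16].
- Our multiclass forecast is the sparsemax map [17].
- Hiding rare labels among rounds without feedback is a standard source of lower bounds [6], [10].

The new ingredients are the paired query and prediction rules (4) and (5), and the label distributions that match them.

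## III. Calibrated Passive-Aggressive Active Learning for Trapezoidal Data Streams

### A. Problem Setting and Background

In round $t\le T$, an adversary chooses $\mathbf x_t\in\mathbb R^{d_t}$ and $y_t\in\{-1,+1\}$, where $d_1\le d_2\le\cdots$. It may use the learner's earlier predictions and queries, but not the current random choices. The learner sees $\mathbf x_t$, predicts $\hat y_t$, and chooses $Z_t\in\{0,1\}$. It sees $y_t$ only if $Z_t=1$. Write

$$M=\sum_t\mathbb I(\hat y_t\ne y_t),\qquad N=\sum_tZ_t .$$

Vectors of different lengths are padded with zeros. We rescale so that $\|\mathbf x_t\|\le1$. The hinge loss is $\ell_t(\mathbf u)=\max(0,1-y_t\mathbf u\cdot\mathbf x_t)$. A stream is *$D$-separable* if some $\mathbf u$ with $\|\mathbf u\|^2\le D$ has zero loss in every round.

For integers $1\le Q\le T$, define

$$M^*(T,Q,D)=\inf_{\text{learner}}\ \sup_{\text{adversary}}\mathbb EM .$$

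The infimum is over all randomized learners with $N\le Q$ on every run. The supremum is over all adversaries whose stream is always $D$-separable.

### B. Calibrated Passive-Aggressive Algorithms

The learner keeps a weight vector $\mathbf w$, a target margin $m$, and a threshold $h$. It converts the score $f=\mathbf w\cdot\mathbf x_t$ into a forecast $s$ of the label and a generalized sign $\sigma$ of that forecast. With $\operatorname{sign}0=1$, it uses the first applicable line of

$$(s,\sigma)=\begin{cases}
(\operatorname{sign}f,\ \operatorname{sign}f), & |f|\ge m+h,\\
(0,\ f/h), & |f|<h,\\
\big(\frac{|f|-h}{m}\operatorname{sign}f,\ \operatorname{sign}f\big), & \text{otherwise.}
\end{cases} \tag{3}$$

This is well defined for all real $m,h$, because $h>0$ in the second line and $m>0$ in the third. In every case $s,\sigma\in[-1,1]$, $s\sigma=|s|$, and $|s|\sigma=s$.

Two variants specify the query probability $q_t$ and the mean $\mu_t$ of the prediction. For parameters $\rho,r\in(0,1]$,

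$$q_t=\frac{\rho r^2}{r^2+s_t^2},\qquad \mu_t=\frac{2rs_t}{r^2+s_t^2}\qquad(\text{CPA}), \tag{4}$$

$$q_t=\frac{\rho}{1+|s_t|},\qquad \mu_t=\sigma_t\qquad(\text{CPA-I}). \tag{5}$$

**Algorithm 1: CPA and its variant CPA-I**

*Input:* $\rho$, $r$, and a step size $\eta\ge0$.

*Initialize:* $\mathbf w=\mathbf 0$, $m=1+2\eta$, $h=0$.

In each round $t$:

1. Receive $\mathbf x_t$, pad $\mathbf w$, and compute $(s_t,\sigma_t)$ by (3).
2. Predict $+1$ with probability $(1+\mu_t)/2$, and $-1$ otherwise.
3. Draw $Z_t\sim\mathrm{Bernoulli}(q_t)$.
4. If $Z_t=1$, query $y_t$ and update
$$\mathbf w\leftarrow\mathbf w+(y_t-s_t)\mathbf x_t,\quad m\leftarrow m-\eta(y_t-s_t)s_t,\quad h\leftarrow h-\eta(y_t-s_t)\sigma_t .$$

A round takes $O(d_t)$ operations. For $\eta=0$ and unit instances, the weight update is PA-I [2] with penalty parameter $2$.

### C. Analysis of Mistake Bounds for the CPA Algorithms

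All three binary upper bounds follow from one pathwise lemma. Define

$$G=\sum_tZ_t(1-s_t^2),\qquad A=\sum_tZ_t(y_t-s_t)s_t,\qquad B=\sum_tZ_t(y_t-s_t)\sigma_t,$$

and $L(\mathbf u)=\sum_tZ_t(1-y_ts_t)\ell_t(\mathbf u)$.

**Lemma 1:** For every stream, every sequence of query decisions, every $\mathbf u$, and all real $a,b$,

$$G+(a-1)A+bB\le L(\mathbf u)+\sqrt{(1+2\eta)\Big(\|\mathbf u\|^2+\frac{a^2+b^2}{\eta}\Big)G}.$$

If $\eta=0$, this holds for $a=b=0$ with the fraction omitted.

*Proof:* Put $\kappa=1+2\eta$ and regard $A,B$ as running sums, so that $m=\kappa-\eta A$ and $h=-\eta B$. Let $P=\|\mathbf w\|^2+\eta A^2+\eta B^2$. Since $(y-s)^2=1-s^2-2s(y-s)$, an update increases $P$ by at most

$$2(y-s)(f+\eta As+\eta B\sigma)+\kappa(y-s)^2=2(y-s)(f-ms-h\sigma)+\kappa(1-s^2).$$

In the last two cases of (3), $f-ms-h\sigma=0$. In the first case it equals $s(|f|-m-h)$, and $(y-s)s\le0$. Hence $P\le\kappa G$.

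Next, $y_t-s_t=y_t(1-y_ts_t)$ and $1-y_ts_t\ge0$. The final weight vector therefore satisfies

$$\mathbf u\cdot\mathbf w\ge\sum_tZ_t(1-y_ts_t)(1-\ell_t(\mathbf u))=G-A-L(\mathbf u).$$

By Cauchy–Schwarz, $\mathbf u\cdot\mathbf w+aA+bB\le\sqrt{(\|\mathbf u\|^2+(a^2+b^2)/\eta)P}$. Combining the three inequalities proves the lemma. ■

Rule (4) turns the label count and the mistake count into the quantities of Lemma 1. Put $\beta=r/(1+r^2)$. The definition of $q_t$ gives

$$(1+r^2)q_t=\rho r^2+q_t(1-s_t^2). \tag{6}$$

It also gives $q_ts_t^2=r\beta\,(\rho-q_t(1-s_t^2))$. Using $\mu_t=2q_ts_t/(\rho r)$ and $y_ts_t=s_t^2+(y_t-s_t)s_t$, we find that the conditional mistake probability is

$$\frac{1-y_t\mu_t}{2}=\frac12-\beta+\frac{\beta q_t}{\rho}\Big[1-s_t^2-(1+r^{-2})(y_t-s_t)s_t\Big]. \tag{7}$$

Given the past and $(\mathbf x_t,y_t)$, the mean of $Z_t$ is $q_t$. We may thus replace $q_t$ by $Z_t$ when taking expectations in (6) and (7).

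**Theorem 1:** Let $0<p\le1/2$, and run CPA with $\rho=2p$, $r=1$, and $\eta=0$. On $D$-separable streams,

$$\mathbb EM\le\frac{D}{4p},\qquad \mathbb EN\le pT+2D .$$

*Proof:* Lemma 1 gives $G-A\le\sqrt{DG}$. Hence

$$0\le\sum_tZ_t(y_t-s_t)^2=G-2A\le2\sqrt{DG}-G\le D .$$

In particular, $G\le4D$. By (7), $\mathbb EM=\mathbb E[G-2A]/(4p)$. By (6), $\mathbb EN=pT+\mathbb EG/2$. ■

This learner needs neither $D$ nor $T$. To compare it with (1), consider a stream that repeats one example. There $\mathrm{PAA_{TS}}$ has $|f_t|\le1$, so it queries at rate at least $\delta/(\delta+2)$. With $p=\min\{1/2,\delta/(\delta+2)\}$, Theorem 1 improves (1) by the factor $\delta+2$ when $\delta\le2$, and by at least four when $\delta\ge2$.

The same factors apply to the squared-loss bound [1, Theorem 3] with penalty parameter $C$. Give round $t$ a private feature of value $(2C)^{-1/2}$, and give $\mathbf u$ the weight $\sqrt{2C}\,y_t\ell_t(\mathbf u)$ on it. After rescaling, the stream is separable with

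$$D=\Big(R^2+\frac1{2C}\Big)\Big(\|\mathbf u\|^2+2C\sum_t\ell_t(\mathbf u)^2\Big),$$

and the bound of [1] is exactly (1) with this $D$.

The extra $2D$ labels in Theorem 1 matter when the budget is comparable to $D$. Learning the target margin gives the optimal tradeoff for every budget.

**Theorem 2:** Consider $D$-separable streams.

(a) Run CPA with $\eta=r^{-2}/\sqrt{2D}$, and put $D_r=(\sqrt D+\sqrt2\,r^{-2})^2$. Then

$$\mathbb EM\le\frac T2-\beta\Big(T-\frac{D_r}\rho\Big),\qquad \mathbb EN\le\frac{\rho r^2T+D_r}{1+r^2}.$$

(b) As $D\to\infty$, uniformly in $1\le Q\le T$,

$$M^*(T,Q,D)\le\big(1+O(D^{-1/8})\big)V(T,Q,D).$$

*Proof:* (a) We have $(1+2\eta)(D+r^{-4}/\eta)=D_r$. Lemma 1 with $(a,b)=(1,0)$ gives $G\le\sqrt{D_rG}$. With $(a,b)=(-r^{-2},0)$ it gives $G-(1+r^{-2})A\le\sqrt{D_rG}$. Thus, on every run,

$$G\le D_r,\qquad G-(1+r^{-2})A\le D_r. \tag{8}$$

Summing (6) and (7) and taking expectations proves (a).

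(b) If $Q\le D$, random guessing attains $V=T/2$. Assume $Q>D$, and set

$$S=\min(T,2Q),\qquad \rho_0=\frac ST,\qquad r^2=\min\Big\{1,\frac{Q-D}{S-Q}\Big\},$$

with $r=1$ if $S=Q$. Substitution in each of the last three cases of (2) gives

$$V=\frac T2-\beta\Big(T-\frac D{\rho_0}\Big),\qquad (1+r^2)Q-D\ge r^2S. \tag{9}$$

Since $S>D$ and $\beta\le\min(r,1/2)$, we have $V\ge D/(2\rho_0)$ and $V\ge(1-2r)T/2$. If $r<2D^{-1/8}$, the latter shows that random guessing again suffices.

Otherwise, let $\varepsilon=D^{-1/8}/r\le1/2$. Run CPA as in (a) with $\rho=(1-\varepsilon)\rho_0$. Let $\tau$ be the round of the $Q$th query, or $T$ if there is none. After round $\tau$, guess at random without querying. By (7) and (8),

$$\mathbb EM\le\frac T2-\beta\,\mathbb E\tau+\frac{\beta D_r}{\rho}. \tag{10}$$

We first bound $D_r$. Put $z=1/(r^2\sqrt D)$. From $2D^{-1/8}\le r\le1$ we get $z\le1/16$ and $4z\le\varepsilon r^2/2$. Consequently,

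$$D_r-D=(2\sqrt2z+2z^2)D\le\varepsilon r^2D/2. \tag{11}$$

In particular, $D_r/\rho\le(1+3\varepsilon)D/\rho_0$.

Next we bound the probability of running out of labels. The sum

$$Y=\sum_{t\le\tau}\big(Z_t(r^2+s_t^2)-\rho r^2\big)$$

is a stopped martingale. Each $Z_t(r^2+s_t^2)$ lies in $[0,2]$ and has conditional mean $\rho r^2$, so $\mathbb EY^2\le2r^2S$. If $\tau<T$, then (8), (9), and (11) give

$$Y\ge(1+r^2)Q-G-(1-\varepsilon)r^2S\ge\varepsilon r^2S/2 .$$

By Chebyshev's inequality, $\Pr(\tau<T)\le8/(\varepsilon^2r^2S)=8D^{1/4}/S$. Hence $T-\mathbb E\tau\le8D^{1/4}/\rho_0$. Comparing (10) with (9) now yields

$$\mathbb EM-V\le\frac{\beta(8D^{1/4}+3\varepsilon D)}{\rho_0}\le\frac{4D^{1/4}+3D^{7/8}}{\rho_0}\le(8D^{-3/4}+6D^{-1/8})V. \qquad ■$$

For nonseparable streams, let $\Psi_p(D,H)$ be the positive solution of

$$2\Psi=H+\sqrt{D\Psi/p}. \tag{12}$$

Solving the quadratic shows that

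$$\Psi_p(D,H)\le\frac H2+\sqrt{\frac{DH}{8p}}+\frac D{4p},$$

with equality at $H=0$.

**Theorem 3:** Let $0<p\le1/2$, and run CPA-I with $\rho=2p$ and $\eta=1/\sqrt{2D}$. Let $\mathbf u$ be chosen before the first round, possibly at random, with $\|\mathbf u\|^2\le D$ and $\mathbb E\sum_t\ell_t(\mathbf u)\le H$. Put $D_1=(\sqrt D+\sqrt2)^2$ and $\Psi=\Psi_p(D_1,H)$. Then

$$\mathbb EM\le\Psi,\qquad \mathbb EN\le p(T+2\Psi).$$

*Proof:* Rule (5) gives $q_t(1-y_ts_t)\le2p$, so $\mathbb EL(\mathbf u)\le2pH$. Lemma 1 with $(a,b)=(1,0)$ and Jensen's inequality give

$$\mathbb EG\le2pH+\sqrt{D_1\mathbb EG}.$$

By (12), this implies $\mathbb EG\le4p\Psi$.

From $s\sigma=|s|$ and $|s|\sigma=s$ we obtain

$$(1+|s|)(1-y\sigma)=1-s^2-(y-s)(s+\sigma).$$

Multiplying by $q_t$, summing, and taking expectations gives $4p\,\mathbb EM=\mathbb E[G-A-B]$. Lemma 1 with $(a,b)=(0,-1)$ bounds this by $2pH+\sqrt{D_1\mathbb EG}\le4p\Psi$.

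Finally, $q_t-p=q_t(1-|s_t|)/2\le q_t(1-s_t^2)/2$. Hence $\mathbb EN\le pT+\mathbb EG/2$. ■

## IV. Extension to Multiclass Classification

### A. Problem Formulation

Now $y_t\in\{1,\dots,K\}$, and a classifier $\mathbf U$ has one weight vector $\mathbf U^j$ for each class. A stream with $\|\mathbf x_t\|\le1$ is $D$-separable if some $\mathbf U$ with $\sum_j\|\mathbf U^j\|^2\le D$ satisfies

$$(\mathbf U^{y_t}-\mathbf U^j)\cdot\mathbf x_t\ge1\qquad\text{for all }t\text{ and all }j\ne y_t .$$

In this setting, the bound of [1, Theorem 4] is twice the right side of (1).

### B. Multiclass Algorithm

Let $\mathbf e_j$ denote the $j$th standard basis vector.

**Algorithm 2: Multiclass CPA**

*Input:* $p\in(0,1/2]$.

*Initialize:* $\mathbf W=\mathbf 0$.

In each round $t$:

1. Compute $\mathbf f_t=(\mathbf W^j\cdot\mathbf x_t)_{j\le K}$ and its Euclidean projection $\mathbf z_t$ onto the probability simplex.
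2. Predict class $j$ with probability $z_{t,j}^2/\|\mathbf z_t\|^2$.
3. Query with probability $q_t=2p/\max(1,2\|\mathbf z_t\|^2)$.
4. After a query, add $(\mathbb I(j=y_t)-z_{t,j})\mathbf x_t$ to each $\mathbf W^j$.

### C. Analysis of Mistake Bounds for Multiclass CPA

**Lemma 2:** For every probability vector $\mathbf z$ and every class $y$,

$$1-\frac{z_y^2}{\|\mathbf z\|^2}\le\frac{\|\mathbf e_y-\mathbf z\|^2}{\max(1,2\|\mathbf z\|^2)}.$$

*Proof:* The left side is the squared distance from $\mathbf e_y$ to the line spanned by $\mathbf z$, so it is at most $\|\mathbf e_y-\mathbf z\|^2$. It also equals $v/\|\mathbf z\|^2$, where $v=\sum_{j\ne y}z_j^2\le(1-z_y)^2$. The second bound follows from $\|\mathbf e_y-\mathbf z\|^2=(1-z_y)^2+v\ge2v$. ■

**Theorem 4:** On $D$-separable streams with any number of classes, Algorithm 2 satisfies

$$\mathbb EM\le\frac D{2p},\qquad\mathbb EN\le pT+4D .$$

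*Proof:* Let $G=\sum_tZ_t(1-\|\mathbf z_t\|^2)$. The projection satisfies $(\mathbf e_y-\mathbf z)\cdot(\mathbf f-\mathbf z)\le0$. An update therefore increases the squared Frobenius norm of $\mathbf W$ by at most

$$2(\mathbf e_y-\mathbf z)\cdot\mathbf z+\|\mathbf e_y-\mathbf z\|^2=1-\|\mathbf z\|^2 .$$

It increases $\langle\mathbf U,\mathbf W\rangle$ by $\sum_jz_j(\mathbf U^y-\mathbf U^j)\cdot\mathbf x\ge1-z_y$. Hence $\sum_tZ_t(1-z_{t,y_t})\le\sqrt{DG}$, and

$$0\le\sum_tZ_t\|\mathbf e_{y_t}-\mathbf z_t\|^2=2\sum_tZ_t(1-z_{t,y_t})-G\le2\sqrt{DG}-G\le D .$$

By Lemma 2, the mistake probability in round $t$ is at most $q_t\|\mathbf e_{y_t}-\mathbf z_t\|^2/(2p)$. This proves the first claim.

The last display also gives $G\le4D$. Since $q_t\|\mathbf z_t\|^2\le p$, we have $\mathbb EN\le pT+\mathbb EG$. ■

## V. Optimality of the Mistake Bounds

### A. The Minimax Value for Separable Streams

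Our adversary repeats an instance until it is queried and then introduces a new feature. One shared feature carries the mean of every label, so the separator pays mainly for the variances.

**Lemma 3:** Let $D\ge64$, $\lambda\in(0,1]$, and $1/2\ge\pi_1\ge\dots\ge\pi_Q\ge0$. Suppose that

$$4\lambda^2\sum_{i\le Q}\pi_i(1-\pi_i)\le D .$$

There is an adversary that draws $\mathbf u$ before the first round, with $\|\mathbf u\|^2\le D$, such that every learner has

$$\mathbb EM\ge\big(1-4D^{-1/6}-\Pr(N>Q)\big)\Big(\sum_{i\le Q}\pi_i+(T-Q)\pi_Q\Big).$$

Moreover, $\mathbb E\sum_t\ell_t(\mathbf u)\le2(1-\lambda)\pi_1T$. If $\lambda=1$, the stream is always $D$-separable.

*Proof:* Put $\varepsilon=2D^{-1/6}$, $\alpha=D^{-1/4}$, $\pi_{Q+1}=\pi_Q$, and $\pi_i'=(1-\varepsilon)\pi_i$. Draw independent $\xi_i\sim\mathrm{Bernoulli}(\pi_i')$ for $i\le Q+1$, and let

$$X_j=4\lambda^2\sum_{i\le j}(\xi_i-\pi_i')^2 .$$

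Call an index $i\le Q+1$ *usable* if $X_{i-1}\le D-3D^{2/3}$.

Because $\pi_i\le1/2$, we have $\pi_i'(1-\pi_i')\le(1-\varepsilon^2)\pi_i(1-\pi_i)$. Thus $\mathbb EX_Q\le D-4D^{2/3}$. The summands of $X_Q$ lie in $[0,4]$, so its variance is at most $4D$. By Chebyshev's inequality, all $Q+1$ indices are usable with probability at least $1-4D^{-1/3}$.

Define

$$\mathbf v_i=\alpha(1-2\lambda\pi_i')\mathbf e_1+\sqrt{1-\alpha^2}\,\mathbf e_{i+1},\qquad
\mathbf u=\frac{\mathbf e_1}{\alpha}-\sum_{i\text{ usable}}\frac{2\lambda(\xi_i-\pi_i')}{\sqrt{1-\alpha^2}}\,\mathbf e_{i+1}.$$

Then $\|\mathbf v_i\|\le1$, and $\mathbf u\cdot\mathbf v_i=1-2\lambda\xi_i$ for usable $i$. The usable indices form an initial segment, so

$$\|\mathbf u\|^2\le\sqrt D+\frac{D-3D^{2/3}+4}{1-D^{-1/2}}\le D .$$

The last step is equivalent to $3D^{2/3}\ge2\sqrt D+3$, which holds for $D\ge64$.

In round $t$, let $i$ be one plus the number of earlier queries. If $i$ is usable, the adversary plays $(\mathbf v_i,1-2\xi_i)$, on which $\mathbf u$ has loss $2(1-\lambda)\xi_i$. Otherwise it plays $(\mathbf e_1,+1)$, on which $\mathbf u$ has no loss. The stream is trapezoidal, with $d_t=\min(t,Q+1)+1$.

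Fix $t$ and $i$, and consider the event that round $t$ has index $i$ and that $i$ is usable. This event, and the prediction made on it, are determined by $\xi_1,\dots,\xi_{i-1}$ and the learner's randomness. Conditionally on these, $\xi_i$ is still $\mathrm{Bernoulli}(\pi_i')$. This proves the loss bound.

It also shows that the conditional mistake probability is at least $\pi_i'$. Since $i\le\min(t,Q+1)$, this is at least $(1-\varepsilon)\pi_{\min(t,Q)}$. Round $t$ has a usable index with probability at least $1-4D^{-1/3}-\Pr(N>Q)$. Summing over $t$ and using $\varepsilon+4D^{-1/3}\le4D^{-1/6}$ completes the proof. ■

**Theorem 5:** As $D\to\infty$, uniformly in $1\le Q\le T$,

$$M^*(T,Q,D)=\big(1+O(D^{-1/8})\big)V(T,Q,D).$$

*Proof:* The upper bound is Theorem 2(b). For the first three cases of (2), apply Lemma 3 with $\lambda=1$ and the following choices.

1) If $Q\le D$, take every $\pi_i=1/2$.
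2) If $D<Q\le T/2$, take every $\pi_i=(1-r)/2$, where $r^2=1-D/Q$. Then $4\sum_i\pi_i(1-\pi_i)=Q(1-r^2)=D$.
3) If $\max(D,T/2)<Q\le(T+D)/2$, put $r^2=(Q-D)/(T-Q)$. Take $2Q-T$ values equal to $1/2$, followed by $T-Q$ values equal to $(1-r)/2$. Then $4\sum_i\pi_i(1-\pi_i)=Q-(T-Q)r^2=D$.

The quantity $\sum_i\pi_i+(T-Q)\pi_Q$ equals $T/2$, $T(1-r)/2$, and $T/2-(T-Q)r$, respectively. In each case this is $V$.

In the fourth case, play $\lfloor D\rfloor$ orthonormal vectors with independent fair labels, and then repeat the last example. This stream is $D$-separable and forces $\lfloor D\rfloor/2$ expected mistakes, even if every label is revealed. ■

For $D\le Q\le T/2$, streams fixed in advance force the same order. Use the construction of Lemma 3 with $2Q$ in place of $Q$, $\lambda=1$, and $\pi_i=D/(8Q)$. Assign each of the first $2Q$ indices $\lfloor T/(2Q)\rfloor$ rounds regardless of the queries, and fill the remaining rounds with $(\mathbf e_1,+1)$. At least $T/4$ rounds have an index that has not yet been queried. The same conditioning gives at least $(1-o(1))DT/(32Q)\ge(1-o(1))V/16$ expected mistakes.

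### B. Nonseparable and Multiclass Streams

**Theorem 6:** Let $D\ge64$ and $p=\min(Q/T,1/2)$.

(a) Suppose that $\Psi=\Psi_p(D,H)\le T/2$. There is an adversary that draws $\mathbf u$ in advance, with $\|\mathbf u\|^2\le D$ and $\mathbb E\sum_t\ell_t(\mathbf u)\le H$, against which every learner has

$$\mathbb EM\ge\big(1-4D^{-1/6}-\Pr(N>Q)\big)\Psi .$$

(b) Suppose that $D\le pT$. For every $K\ge2$, there is an adversary producing $D$-separable $K$-class streams against which every learner has

$$\mathbb EM\ge\big(1-O(D^{-1/6})-\Pr(N>Q)\big)\frac D{2p}.$$

*Proof:* (a) Put $\lambda=1-H/(2\Psi)$. By (12), $\lambda\in(0,1]$ and $4\lambda^2p\Psi=D$. If $Q\le T/2$, apply Lemma 3 with every $\pi_i=\Psi/T$.

If $Q>T/2$, play $n=\lfloor2\Psi(1-1/D)\rfloor$ orthonormal vectors with independent fair labels $y_i$, and give $\mathbf u$ the weights $\lambda y_i$. Fill the remaining rounds with one further orthonormal vector, of label $+1$ and weight $1$. Then $\|\mathbf u\|^2\le n\lambda^2+1\le D$, and the loss is $n(1-\lambda)\le H$. Since $\Psi\ge D/2$, we have $\mathbb EM\ge n/2\ge(1-2/D)\Psi$.

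(b) Apply (a) with $H=0$ and with $D'=(\sqrt{2D}-1)^2$ in place of $D$. The resulting binary stream is always separable. Put $\gamma^2=1/\sqrt{2D}$, replace each $\mathbf x_t$ by $(\gamma,\sqrt{1-\gamma^2}\,\mathbf x_t)$, and rename the labels $+1,-1$ as $1,2$. Take

$$\mathbf U^1=\Big(\frac1{2\gamma},\frac{\mathbf u}{2\sqrt{1-\gamma^2}}\Big),\qquad \mathbf U^2=\Big(\frac1{2\gamma},\frac{-\mathbf u}{2\sqrt{1-\gamma^2}}\Big),$$

and $\mathbf U^j=\mathbf 0$ for $j>2$. The correct class has score at least one, and every other class has score at most zero. The squared norm is at most $1/(2\gamma^2)+D'/(2(1-\gamma^2))=D$. Predicting a class $j>2$ never helps, so the binary lower bound applies. Finally, $\Psi_p(D',0)=(1-O(D^{-1/2}))D/(2p)$. ■

Theorems 1, 3, and 4 bound the label count only in expectation, but it is also concentrated. Their query probabilities are always at least $p$. Hence $N$ can be written as a $\mathrm{Binomial}(T,p)$ variable plus a nonnegative variable of mean at most $2D$, $2p\Psi$, or $4D$, respectively.

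Suppose that $D\to\infty$, $D=o(pT)$, and $H=o(T)$. The inequalities of Chebyshev and Markov then give $N\le(1+o(1))pT$ with probability $1-o(1)$, uniformly over adversaries. By Theorem 6, no learner with this property can improve any of the three mistake bounds by a constant factor.

## VI. Conclusion and Future Work

We have determined the asymptotic minimax number of mistakes on separable trapezoidal streams for every horizon and label budget. The value is the function (2), and a linear-time PA algorithm attains it whenever random guessing does not. In particular, labels beyond $(T+D)/2$ give no first-order benefit in the worst case.

Three questions remain. The first is the exact constant for streams fixed in advance when $Q<(T+D)/2$. The second is the analog of (2) for nonseparable and multiclass streams whose error rate does not vanish. The third is the true size of the lower-order term, since we have not optimized the exponent $1/8$. Our results are worst-case guarantees, and we have not evaluated the algorithms experimentally.
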